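# A SHORT CONVERGENCE PROOF FOR A PRIMAL-DUAL TRUST-REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the method of Gertz and Gill for minimizing a primal-dual penalty-barrier function with fixed parameter. The method combines a trust region, a backtracking line search and a reset of the dual variables. Suppose that the problem functions are twice continuously differentiable, the primal iterates form an infinite bounded sequence, and the primal scaling matrices and their inverses are bounded. Gertz and Gill showed that the gradients converge to zero if the steps are nonascent directions achieving a fraction of the Cauchy decrease. If the steps achieve a fraction of the optimal model decrease and the Armijo constant is small enough, then some limit point also satisfies the second-order necessary conditions. We give short, self-contained proofs of both results under the original assumptions. The first is obtained from a single potential function, without a preliminary lim inf theorem or any analysis of oscillations in the gradient norm.

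**Key words.** nonlinear optimization – primal-dual methods – trust-region methods – line search – global convergence

## 1. Introduction

We consider the problem

$$
\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_i(x)=0,\ \ i\in\mathcal E,\qquad c_i(x)\ge 0,\ \ i\in\mathcal I,
$$

in which $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $f$ and $c$ have continuous second derivatives on $\mathbb R^n$.

Gertz and Gill [9] treat (NP) by minimizing a sequence of merit functions of the primal and dual variables. Their main result concerns the minimization of one such function $\mathcal M$. If the primal iterates are bounded and the steps satisfy the conditions of Section 2, then $\nabla\mathcal M$ converges to zero [9, Theorem 4.4]. With more accurate steps and a restriction on the Armijo constant, it follows that some limit point is second-order stationary [9, Theorem 4.3 and Lemma 4.8].

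Two features of the method obstruct the classical analysis. A reset of the multipliers can move the iterate out of the trust region. Moreover, a step may be nearly orthogonal to the gradient while the model Hessian is inexact, so the usual lower bound on an Armijo step length is not available. The proof in [9] begins with a lim inf theorem and then uses five further lemmas. These partition the iterations by step length, establish convergence of the gradient of a second, purely primal function, and track a proximity term as the gradient norm rises and falls.

We replace that argument by two observations about a hypothetical nonstationary limit point $\bar v$. Let $\Phi_j$ be a weighted sum of the distance from the $j$th iterate to $\bar v$, the trust-region radius, and the excess of the merit function over $\mathcal M(\bar v)$.

- The quantity $\Phi_j$ is never small. If it were, every later step would be accepted, no reset would occur, and $\Phi_j$ would eventually become negative.
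- Along iterates converging to $\bar v$, the *next* value $\Phi_{j+1}$ converges to zero.

The two statements are incompatible, so $\bar v$ cannot exist. The reset enters only through its continuity and the fact that it lowers $\mathcal M$ whenever it moves a point.

Section 2 states the algorithm. Section 3 proves the first-order and second-order theorems, and recovers the lim inf theorem of [9] as a corollary. No convergence result is quoted from elsewhere.

### *1.1. Related work*

The merit function is due to Forsgren and Gill [6]. Line searches along rejected trust-region steps were studied by Nocedal and Yuan [11] and Gertz [7, 8]. The analysis in [9], which is the only one we know for the algorithm considered here, extends the first-order arguments of Powell [12] and Thomas [16] and the second-order argument of Sorensen [15].

The closest precedent for our first observation is the analysis of the conventional trust-region method by Shultz, Schnabel and Byrd [14]. They show that iterates near a nonstationary point can neither remain in a small ball nor leave it without a definite decrease in the objective. Trapping iterates by charging their movement to the objective decrease is a familiar device; see Caristi [3] and Absil, Mahony and Andrews [1], and compare the capture theorem in Bertsekas [2]. Potentials that combine the objective with the radius are used by Chen, Menickelly and Scheinberg [4], among others.

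Curtis, Lubberts and Robinson [5] obtain concise proofs by tying the radius to the gradient norm. Manns [10] and Rieussec and Bastin [13] give abstract treatments of trust-region convergence. In the methods of these three papers a rejected step leaves the iterate unchanged, so neither obstruction described above arises.

What is new here is the pairing of the two observations, which disposes of the line search and the reset together. Lemmas 3.1 and 3.2 are results of [9], reproved for completeness. The second-order argument follows the outline of [9, 15], shortened by one inequality for the radius that holds at every iteration.

### *1.2. Notation*

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|s\|_T=(s^TTs)^{1/2}$ for positive-definite $T$. We write $\lambda_{\min}(A)$ for the smallest eigenvalue of a symmetric matrix $A$. The Jacobian of $c$ is $J$, and $H=\nabla^2f-\sum_i y_i\nabla^2c_i$. A subscript $j$ indicates evaluation at the iterate $v_j=(x_j,y_j)$, and $y_{ij}$ is component $i$ of $y_j$.

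### *1.3. The penalty-barrier function*

Fix $\mu>0$, and let $\Omega$ be the open set of points $v=(x,y)$ with $c_i(x)>0$ and $y_i>0$ for all $i\in\mathcal I$. With $h(t)=t-1-\ln t$, the merit function is

$$
\mathcal M(v)=f-\mu\sum_{i\in\mathcal I}\ln c_i+\frac1{2\mu}\sum_{i\in\mathcal E}c_i^2
+\mu\sum_{i\in\mathcal I}h\Big(\frac{c_iy_i}{\mu}\Big)+\frac1{2\mu}\sum_{i\in\mathcal E}(c_i+\mu y_i)^2 \tag{1.1}
$$

on $\Omega$, and $\mathcal M=+\infty$ elsewhere. The function $h$ is nonnegative, vanishes only at $t=1$, and tends to infinity as $t\to0^+$ or $t\to\infty$.

Define $\pi(x)$ and $W=\operatorname{diag}(w_i)$ by

$$
\pi_i=\mu/c_i,\quad w_i=c_i/y_i\quad(i\in\mathcal I),\qquad\qquad \pi_i=-c_i/\mu,\quad w_i=\mu\quad(i\in\mathcal E).
$$

The *reset* is the continuous map $R(x,y)=(x,\pi(x))$ from $\Omega$ to itself. Only the last two sums in (1.1) involve $y$. They are nonnegative, and they both vanish exactly when $y=\pi(x)$. Therefore

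$$
\mathcal M(R(v))\le\mathcal M(v),\quad\text{with equality only if } R(v)=v. \tag{1.2}
$$

The gradient $g=\nabla\mathcal M$ and the model Hessian $B$ are the continuous functions

$$
g=\begin{pmatrix}\nabla f-J^T(2\pi-y)\\ W(y-\pi)\end{pmatrix},\qquad
B=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix}.
$$

They satisfy

$$
B(v)=\nabla^2\mathcal M(v)\quad\text{whenever } g(v)=0. \tag{1.3}
$$

To check this, note that up to a constant, constraint $i$ contributes to $\mathcal M$ the term

$$
c_iy_i-2\mu\ln c_i-\mu\ln y_i\quad(i\in\mathcal I),\qquad\text{or}\qquad c_iy_i+c_i^2/\mu+\tfrac12\mu y_i^2\quad(i\in\mathcal E).
$$

In both cases its partial derivatives with respect to $c_i$ and $y_i$ are $y_i-2\pi_i$ and $w_i(y_i-\pi_i)$, which gives the formula for $g$. If $g=0$ then $y=\pi$. The second partial derivatives with respect to $(c_i,c_i)$, $(c_i,y_i)$ and $(y_i,y_i)$ are then $2/w_i$, $1$ and $w_i$, and the chain rule gives (1.3).

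## 2. The trust-region algorithm

The trust region is measured with $T_j=\operatorname{diag}(M_j,W_j)$, where $M_j$ is symmetric positive definite. As in [9, Section 4], we assume throughout that $\{M_j\}$ and $\{M_j^{-1}\}$ are bounded. Two models are used:

$$
\mathcal Q_j(s)=g_j^Ts+\tfrac12s^TB_js,\qquad q_j(s)=g_j^Ts+\tfrac12\min(0,s^TB_js)\le\mathcal Q_j(s).
$$

Fix $\tau\in(0,1)$. Given a radius $\delta_j>0$, the step $s_j$ must satisfy the conditions imposed in [9, Section 3]:

$$
\|s_j\|_{T_j}\le\delta_j,\qquad g_j^Ts_j\le0,\qquad
\mathcal Q_j(s_j)\le\tau\min\{\mathcal Q_j(s): T_js\in\operatorname{span}(g_j),\ \|s\|_{T_j}\le\delta_j\}. \tag{2.1}
$$

The second-order theorem also requires

$$
\mathcal Q_j(s_j)\le\tau\min\{\mathcal Q_j(s):\|s\|_{T_j}\le\delta_j\}. \tag{2.2}
$$

**Algorithm 2.1.** Choose $0<\eta_1<\frac12$, $\ 0<\gamma_2<1<\gamma_3$, $\ 1\le\nu<1/\gamma_2$, $\ v_0\in\Omega$ and $\delta_0>0$. For $j=0,1,\dots$, perform the following steps.

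1. Compute $s_j$ satisfying (2.1).
2. Let $\alpha_j$ be the first of $1,\gamma_2,\gamma_2^2,\dots$ for which
$$
\mathcal M(v_j)-\mathcal M(v_j+\alpha_js_j)\ge-\eta_1q_j(\alpha_js_j). \tag{2.3}
$$
3. If $\alpha_j=1$, the iteration is *successful*. Set $v_{j+1}=v_j+s_j$ and choose $\delta_{j+1}\in[\delta_j,\max(\delta_j,\gamma_3\|s_j\|_{T_j})]$.
4. Otherwise, set $v_{j+1}=R(v_j+\alpha_js_j)$ and choose $\delta_{j+1}\in(0,\nu\alpha_j\delta_j]$.

This is Algorithm 3.1 of [9] with more freedom in the choice of radius, so every run of that algorithm is covered. The theorems of [9] assert that either the algorithm stops or a limit relation holds. Accordingly, we omit the stopping test and assume that an infinite sequence is generated. As in [9], this presupposes that each line search ends, which is automatic when $g_j^Ts_j<0$.

## 3. Theoretical discussion

Both terms of $q_j(s_j)$ are nonpositive and $\alpha_j\le1$, so $q_j(\alpha_js_j)\le\alpha_j^2q_j(s_j)\le\alpha_j^2\mathcal Q_j(s_j)$. Together with (1.2), (2.1) and (2.3), this gives

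$$
\mathcal M(v_j)-\mathcal M(v_{j+1})\ \ge\ -\eta_1\alpha_j^2\,\mathcal Q_j(s_j)\ \ge\ 0. \tag{3.1}
$$

With $\gamma=\max(\gamma_3,\nu)$, both rules for the radius imply

$$
\delta_{j+1}\le\gamma\,\alpha_j\delta_j. \tag{3.2}
$$

We also need Powell's bound [12]. Let $\hat g_j=T_j^{-1/2}g_j$ and $\widehat B_j=T_j^{-1/2}B_jT_j^{-1/2}$. If $b>0$ and $\|\widehat B_j\|\le b$, then

$$
-\mathcal Q_j(s_j)\ge\tfrac12\tau\|\hat g_j\|\min\big(\delta_j,\|\hat g_j\|/b\big). \tag{3.3}
$$

Indeed, suppose $g_j\ne0$ and let $t$ be the minimum on the right. The vector $s=-tT_j^{-1}g_j/\|\hat g_j\|$ is admissible in (2.1), and $\mathcal Q_j(s)\le-t\|\hat g_j\|+\frac12bt^2\le-\frac12t\|\hat g_j\|$.

**Lemma 3.1.** *If $\{x_j\}$ is bounded, then $\{v_j\}$ lies in a compact subset of $\Omega$, the sequence $\{\mathcal M(v_j)\}$ converges, and $\{B_j\}$, $\{T_j\}$, $\{T_j^{-1}\}$ and $\{\delta_j\}$ are bounded.*

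*Proof.* Every summand in (1.1) is bounded below along the iterates. Since $\mathcal M(v_j)\le\mathcal M(v_0)$, every summand is also bounded above. For $i\in\mathcal I$, this confines $c_i(x_j)$ and $c_i(x_j)y_{ij}$, and hence $y_{ij}$, to compact subsets of $(0,\infty)$. For $i\in\mathcal E$, it bounds $c_i(x_j)+\mu y_{ij}$ and hence $y_{ij}$. This proves the first assertion.

By continuity, $\mathcal M$, $B$, $W$ and $W^{-1}$ are bounded along the iterates, and the monotone sequence $\{\mathcal M(v_j)\}$ converges. Finally, $\nu\gamma_2<1$, so the radius can increase only at a successful iteration. When it does, $\delta_{j+1}\le\gamma_3\|v_{j+1}-v_j\|_{T_j}$, which is bounded. □

When $\{x_j\}$ is bounded, there is therefore a constant $L$ with $\|s_j\|\le L\delta_j$ for all $j$. For small $\delta_j$, the segment from $v_j$ to $v_j+s_j$ lies in a fixed compact subset of $\Omega$, on which $\nabla^2\mathcal M$ is bounded and uniformly continuous. Taylor's theorem gives

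$$
\mathcal M(v_j+s_j)-\mathcal M(v_j)=g_j^Ts_j+\tfrac12s_j^T\nabla^2\mathcal M(v_j)s_j+o(\delta_j^2) \tag{3.4}
$$

as $\delta_j\to0$, uniformly in $j$.

### *3.1. Convergence of the gradient*

The following is Theorem 4.4 of [9].

**Theorem 3.1.** *If Algorithm 2.1 generates an infinite sequence with $\{x_j\}$ bounded, then $\lim_{j\to\infty}\|g_j\|=0$.*

*Proof.* By Lemma 3.1, it suffices to show that $g$ vanishes at every limit point of $\{v_j\}$. Suppose that $\bar v$ is a limit point with $g(\bar v)\ne0$. Note that $\mathcal M(v_j)$ decreases to $\mathcal M(\bar v)$.

For $v_j$ near $\bar v$, the norm $\|\hat g_j\|$ is bounded away from zero. Since $\{\widehat B_j\}$ and $\{\delta_j\}$ are bounded, (3.3) provides $r>0$ and $\kappa>0$ such that

$$
-q_j(s_j)\ge-\mathcal Q_j(s_j)\ge\kappa\delta_j\quad\text{whenever }\|v_j-\bar v\|\le r. \tag{3.5}
$$

By (3.4), $\mathcal M(v_j+s_j)-\mathcal M(v_j)$ differs from $q_j(s_j)$ by $O(\delta_j^2)$. Reduce $r$ so that this difference is at most $(1-\eta_1)\kappa\delta_j$ when $\delta_j\le r$. Then iteration $j$ is successful whenever $\|v_j-\bar v\|\le r$ and $\delta_j\le r$. Define

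$$
\Phi_j=\|v_j-\bar v\|+\delta_j+C\big(\mathcal M(v_j)-\mathcal M(\bar v)\big),\qquad C=\frac{L+\gamma}{\eta_1\kappa}.
$$

All three terms of $\Phi_j$ are nonnegative.

*First, $\Phi_j>r$ for every $j$.* If $\Phi_j\le r$, then iteration $j$ is successful, so $v_{j+1}=v_j+s_j$ and $\delta_{j+1}\ge\delta_j$. By (3.1), (3.2) and (3.5),

$$
\Phi_{j+1}-\Phi_j\le L\delta_j+(\gamma-1)\delta_j-C\eta_1\kappa\delta_j=-\delta_j.
$$

In particular $\Phi_{j+1}\le r$, and induction gives $\Phi_{j+k}\le\Phi_j-k\delta_j$ for all $k$. This is impossible, because $\delta_j>0$ and $\Phi_{j+k}\ge0$.

*Second, $\Phi_{j+1}\to0$ along any subsequence on which $v_j\to\bar v$.* On such a subsequence, (3.1) and (3.5) give $\alpha_j^2\delta_j\to0$. As $\{\delta_j\}$ is bounded, $\alpha_j\delta_j\to0$. Hence $\delta_{j+1}\to0$ by (3.2), and $u_j=v_j+\alpha_js_j\to\bar v$.

The next iterate $v_{j+1}$ is either $u_j$ or $R(u_j)$. If the second case occurs infinitely often, then $R(\bar v)$ is a limit point of the iterates. Then $\mathcal M(R(\bar v))=\mathcal M(\bar v)$, and (1.2) forces $R(\bar v)=\bar v$. In all cases, therefore, $v_{j+1}\to\bar v$, and so $\Phi_{j+1}\to0$.

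The two statements contradict each other. □

### *3.2. Second-order analysis*

Let $\theta=\frac12\big(1-\sqrt{1-\tau}\big)$. The next lemma is [9, Lemma 4.7].

**Lemma 3.2.** *If $s_j$ satisfies (2.1) and (2.2), then $\mathcal Q_j(s_j)\le\theta q_j(s_j)$.*

*Proof.* Put $a=-g_j^Ts_j\ge0$ and $d=s_j^TB_js_j$. If $d\le0$, then $\mathcal Q_j(s_j)=q_j(s_j)\le0$ and the claim holds. If $d>0$, the claim is equivalent to $d\le(1+\sqrt{1-\tau})a$, which is clear when $d\le a$. When $d>a$, the vector $(a/d)s_j$ is admissible in (2.2), so $-a+\frac12d\le-\tau a^2/(2d)$. This rearranges to $(d-a)^2\le(1-\tau)a^2$, as required. □

The following is Theorem 4.3 of [9], with its hypothesis $B_j-\nabla^2\mathcal M(v_j)\to0$ proved rather than assumed.

**Theorem 3.2.** *Suppose that Algorithm 2.1 generates an infinite sequence with $\{x_j\}$ bounded, that every step satisfies (2.2), and that $\eta_1<\theta$. Then*

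$$
\limsup_{j\to\infty}\lambda_{\min}\big(\nabla^2\mathcal M(v_j)\big)\ge0.
$$

*Consequently, $\{v_j\}$ has a limit point in $\Omega$ at which $\nabla\mathcal M$ is zero and $\nabla^2\mathcal M$ is positive semidefinite.*

*Proof.* By Theorem 3.1 and (1.3), the continuous function $B-\nabla^2\mathcal M$ vanishes at every limit point. By compactness, $B_j-\nabla^2\mathcal M(v_j)\to0$.

If the inequality fails, there is an $\epsilon>0$ with $\lambda_{\min}(B_j)\le-\epsilon$ for all large $j$. Take a corresponding eigenvector $z$ with $\|z\|_{T_j}=\delta_j$ and $g_j^Tz\le0$. Then $\mathcal Q_j(z)\le-\frac12\epsilon\delta_j^2/\|T_j\|$, so (2.2) provides a $\kappa>0$ such that

$$
-\mathcal Q_j(s_j)\ge\kappa\delta_j^2\quad\text{for all large } j. \tag{3.6}
$$

Now (3.1) gives $\alpha_j\delta_j\to0$, and (3.2) gives $\delta_j\to0$. By (3.4), (3.6) and Lemma 3.2, for all large $j$,

$$
\begin{aligned}
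\mathcal M(v_j)-\mathcal M(v_j+s_j)&=-\mathcal Q_j(s_j)+o(\delta_j^2)=-\big(1+o(1)\big)\mathcal Q_j(s_j)\\
&\ge-\big(1+o(1)\big)\theta q_j(s_j)\ge-\eta_1q_j(s_j).
\end{aligned}
$$

Thus all late iterations are successful, and the positive sequence $\{\delta_j\}$ is eventually nondecreasing. This contradicts $\delta_j\to0$.

The last assertion follows from Lemma 3.1 and Theorem 3.1 on passing to a convergent subsequence that attains the lim sup. □

### *3.3. Iterates not assumed to be bounded*

The lim inf theorem [9, Theorem 4.2] was not used above. It can instead be deduced from Theorem 3.1.

**Corollary 3.1.** *If Algorithm 2.1 generates an infinite sequence with $\{\widehat B_j\}$ bounded and $\{\mathcal M(v_j)\}$ bounded below, then $\liminf_{j\to\infty}\|\hat g_j\|=0$.*

*Proof.* Suppose not, and let $\mathcal S$ be the set of successful iterations. By (3.1) and (3.3), $\sum_{j\in\mathcal S}\min(\delta_j,1)$ is finite, and hence so is $\sum_{j\in\mathcal S}\delta_j$. We have $\delta_{j+1}\le\gamma_3\delta_j$ for $j\in\mathcal S$ and $\delta_{j+1}\le\nu\gamma_2\delta_j$ otherwise. Summing these inequalities gives

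$$
(1-\nu\gamma_2)\sum_{j=0}^k\delta_j\le\delta_0+\gamma_3\sum_{j\in\mathcal S}\delta_j\quad\text{for every } k.
$$

Since $\|x_{j+1}-x_j\|_{M_j}\le\delta_j$, the sequence $\{x_j\}$ is bounded. Theorem 3.1 and Lemma 3.1 now give $\hat g_j\to0$, a contradiction. □

## 4. Summary

We have reproved the three convergence theorems of Gertz and Gill under their original assumptions. The main one, convergence of the gradient when the primal iterates are bounded, follows from a compactness lemma and a potential function that would have to be both bounded away from zero and arbitrarily small. The argument needs no lower bound on the step length and no estimate of the distance moved by a reset. Like the original theorems, the results concern a fixed value of $\mu$. They do not assert that the whole sequence converges, or that every limit point satisfies the second-order conditions.

## References

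1. P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.
2. D. P. Bertsekas, *Nonlinear Programming*, second ed., Athena Scientific, Belmont, MA, 1999.
3. J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc., 215 (1976), pp. 241–251.
4. R. Chen, M. Menickelly, and K. Scheinberg, *Stochastic optimization using a trust-region method and random models*, Math. Program., 169 (2018), pp. 447–487.
5. F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise complexity analyses for trust-region methods*, arXiv:1802.07843, 2018.
6. A. Forsgren and P. E. Gill, *Primal-dual interior methods for nonconvex nonlinear programming*, SIAM J. Optim., 8 (1998), pp. 1132–1152.
7. E. M. Gertz, *Combination Trust-Region Line-Search Methods for Unconstrained Optimization*, PhD thesis, University of California, San Diego, 1999.
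8. E. M. Gertz, *A quasi-Newton trust-region method*, Preprint ANL/MCS-P873-0201, Argonne National Laboratory, 2001. Revised January 2003.
9. E. M. Gertz and P. E. Gill, *A primal-dual trust-region algorithm for nonlinear optimization*, Report NA 02-1, Department of Mathematics, University of California, San Diego, 2002. Revised June 2003.
10. P. Manns, *Convergence of trust-region algorithms in metric spaces*, arXiv:2412.11991, 2024.
11. J. Nocedal and Y. Yuan, *Combining trust region and line search techniques*, in Advances in Nonlinear Programming, Y. Yuan, ed., Kluwer, Dordrecht, 1998, pp. 153–175.
12. M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.
13. J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.
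14. G. A. Shultz, R. B. Schnabel, and R. H. Byrd, *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM J. Numer. Anal., 22 (1985), pp. 47–67.
15. D. C. Sorensen, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.
16. S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, PhD thesis, Cornell University, 1975.
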